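# Extending Utility Functions with Values in Ordered Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a function given on a subset of a preordered set has a strictly increasing extension to the whole set, if its values lie in an ordered scale $Y$ that need not be the real line. For $Y=\mathbb R$ and a preorder with a utility representation, Chebotarev proved that the extendable functions are the gap-safe increasing ones. We obtain a Hall-type criterion that contains this result. It holds for every preorder whenever each infinite convex subset of the chain $Y$ contains two consecutive copies of itself. This covers all ordered fields and all lexicographic powers $\mathbb R^\alpha$; for linearly ordered abelian groups, the assumption is also necessary. We then find all chains, and all finite-dimensional spaces ordered by closed solid cones, for which gap-safety alone remains sufficient. The criterion takes a simple form on Pareto sets.

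**Keywords:** Extension of a utility function; Lexicographic utility; Non-Archimedean utility; Linear order; Pareto set

## 1 Introduction

Suppose that some alternatives have already been rated, and the others must be rated on the same scale without contradicting a given dominance relation. For real ratings, Chebotarev [4, Theorem 1] settled when this can be done. If the relation has a real utility representation, a strictly increasing extension exists exactly when the given ratings are *gap-safe increasing*. This condition amounts to the possibility of adding any two alternatives.

Many preferences call for other scales, such as lexicographic, non-Archimedean or vector ones. Chebotarev asked what happens when $\mathbb R$ is replaced by an ordered field extension [3] or by other posets [4]. The answer depends on the scale. We will see that his theorem survives for every ordered field and for lexicographically ordered infinite sequences of reals, but fails for lexicographically ordered pairs.

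Our main result, Theorem 1, gives a condition that also covers such failures: for every interval of the scale, the alternatives forced into it must have a utility representation within it. Gap-safety and representability correspond to the smallest and the largest intervals. The condition is necessary and sufficient for all scales in a class that we call *elastic*, with no assumption on the preorder. Theorem 2 shows that, among linearly ordered abelian groups, this class cannot be enlarged.

We also determine the scope of the original theorem. It holds for a chain if and only if the chain has at most three elements or embeds in each of its nondegenerate intervals (Theorem 3). It holds for $\mathbb R^d$ ordered by a closed solid cone if and only if the cone is simplicial (Theorem 4). Both classifications are proved for tests with any fixed number of added alternatives. As in [4], no continuity is required.

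## 2 The problem and standard definitions

Let $\preccurlyeq$ be a preorder on a set $X$, with asymmetric part $\prec$ and symmetric part $\approx$. A *scale* is a nonempty partially ordered set $(Y,\le)$. Standard terms concerning chains are collected in Appendix A. We use the axiom of choice.

**Definition 1.** Let $W\subseteq X$ and $J\subseteq Y$. A map $u:W\to J$ is *strictly increasing*, or a *$J$-utility on $W$*, if $x\approx x'$ implies $u(x)=u(x')$ and $x\prec x'$ implies $u(x)<u(x')$. The empty map is admitted.

**Definition 2.** A function $f_P:P\to Y$, where $P\subseteq X$, is *extendable* if it is the restriction of a $Y$-utility on $X$.

The problem is to recognize extendable functions and to construct their extensions.

## 3 Preorders and utility scales

The lexicographic order on $[0,1]^2$ has no real utility [7]. Indeed, the vertical segments would give uncountably many disjoint intervals of $\mathbb R$. This motivates lexicographic [5, 10] and non-Archimedean [17] utility theory.

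For an ordinal $\alpha$, let $\mathbb R^\alpha_{\rm lex}$ denote the real sequences of length $\alpha$, ordered lexicographically. Every preorder has a utility in some $\mathbb R^\alpha_{\rm lex}$ (cf. [5]): well-order $X$ as $(x_i)_{i<\alpha}$ and take the indicator of $\{x\mid x\succcurlyeq x_i\}$ as the $i$th coordinate. These scales therefore accommodate all preorders.

## 4 Preliminaries

Put $Z=X\setminus P$.

**Definition 3.** The *corridor* $C(x)$ of $x\in Z$ consists of all $y\in Y$ such that, for every $p\in P$,
$$p\prec x\Rightarrow f_P(p)<y,\qquad p\approx x\Rightarrow f_P(p)=y,\qquad p\succ x\Rightarrow f_P(p)>y.$$

If $f_P$ is strictly increasing, extending it means finding a $Y$-utility $f$ on $Z$ with $f(x)\in C(x)$ for all $x\in Z$.

In the rest of this section $Y$ is a chain. For $K,K'\subseteq Y$, we use Veinott's strong set order (see [18]): $K\sqsubseteq K'$ means that
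$$y\in K,\quad y'\in K',\quad y'\le y\quad\Longrightarrow\quad y,y'\in K\cap K'.\tag{1}$$
For nonempty sets this implies
$${\uparrow}K'\subseteq{\uparrow}K,\qquad{\downarrow}K\subseteq{\downarrow}K'.\tag{2}$$

**Proposition 1.** (a) *Corridors are convex. For $x,x'\in Z$, $x\approx x'$ implies $C(x)=C(x')$, and $x\preccurlyeq x'$ implies $C(x)\sqsubseteq C(x')$.*

(b) *Let $Z$ be a poset and $(K_x)_{x\in Z}$ nonempty convex subsets of $Y$ such that $x\preccurlyeq x'$ implies $K_x\sqsubseteq K_{x'}$. Then there are a poset $X=Z\cup P$ inducing the given order on $Z$ and a strictly increasing $f_P$ with $C(x)=K_x$ for all $x\in Z$. If $Z$ has a $Y$-utility that avoids the endpoints of $Y$, then $X$ has a $Y$-utility.*

All proofs are in Section 11. Call a nonempty chain $K$ *duplicable* if $K\oplus K\hookrightarrow K$. Such a chain is infinite.

**Lemma 1.** *Let $K$ be duplicable and $L$ any chain.*

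(a) *If $K$ embeds in a finite union of convex subsets of $L$, it embeds in a closed interval $[y,y']$ contained in one of them.*

(b) *Write $y\sim_K y'$ if $K$ does not embed in the closed interval of $L$ with ends $y,y'$. This is an equivalence relation with convex classes. A convex subset of $L$ contains a copy of $K$ if and only if it meets two classes. The quotient chain $L/{\sim_K}$ is dense.*

The next lemma replaces the convex combinations used in [4].

**Lemma 2.** *In a dense chain $Q$, one can assign to each convex set $K$ with at least two points a nonempty open interval $I(K)\subseteq K^\circ$ so that*
$$K\sqsubseteq K'\quad\Longrightarrow\quad I(K)=I(K')\ \text{ or }\ I(K)<I(K').$$

## 5 Gap-safe and interval-safe functions

**Definition 4.** Let $Y$ be any scale and $n\ge1$. A function $f_P$ is *$n$-safe* if it has a strictly increasing extension to $P\cup F$ for every $F\subseteq Z$ with $|F|\le n$. It is *gap-safe* if it is 2-safe.

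**Definition 5.** Let $Y$ be a chain. For a convex, possibly empty, set $J\subseteq Y$, put
$$Z_J=\{x\in Z\mid C(x)\subseteq J\}.$$
A strictly increasing $f_P$ is *interval-safe* if $Z_J$ has a $J$-utility for every convex $J$.

These utilities need not respect the corridors or agree with each other. The condition resembles Hall's marriage condition [11], with existence of a utility in place of a comparison of cardinalities.

For $Y=\mathbb R$ and $x\in X$, put
$$a(x)=\sup\{f_P(p)\mid p\in P,\ p\preccurlyeq x\},\qquad b(x)=\inf\{f_P(p)\mid p\in P,\ p\succcurlyeq x\},\tag{3}$$
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. In [4], a weakly increasing $f_P$ is called *gap-safe increasing* if $a(x)<+\infty$ and $b(x)>-\infty$ for all $x\in X$, and $a(x)<b(x')$ whenever $x\prec x'$. The first two requirements are expressed there by adjoining two extreme points to $X$.

**Proposition 2.** (a) *For a chain $Y$, a strictly increasing $f_P$ is gap-safe if and only if $Z_J$ has a $J$-utility whenever $|J|\le1$.*

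(b) *For $Y=\mathbb R$, $f_P$ is gap-safe if and only if it is gap-safe increasing in the sense of* [4].

**Example 1.** Let $Y=\mathbb R^2_{\rm lex}$ and $X=[0,1]^2\subset Y$. Set $P=\{(0,0),(1,1)\}$, $f_P(0,0)=(0,0)$ and $f_P(1,1)=(0,1)$. Every corridor equals $\{0\}\times(0,1)$. Thus $f_P$ is $n$-safe for all $n$, and the inclusion is a $Y$-utility on $X$. Yet $f_P$ is not extendable, since the second coordinate of an extension would be a real utility on $X$.

## 6 A class of extensions of interval-safe functions

**Definition 6.** A chain is *elastic* if all its infinite convex subsets are duplicable. It is *self-similar* if it embeds in $[y,y']$ whenever $y<y'$.

Finite chains are elastic. Every ordered field is self-similar, as the map $y\mapsto y/(1+|y|)$ followed by an affine map shows.

**Proposition 3.** *A lexicographic product of a well-ordered family of infinite self-similar chains is elastic. In particular, all ordered fields and all $\mathbb R^\alpha_{\rm lex}$ are elastic.*

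We now describe the extensions. Let $Y$ be a chain and $f_P$ interval-safe. Choose any $J$-utility $u_J$ on each $Z_J$. All corridors are nonempty, because $Z_\emptyset$ has a map to $\emptyset$.

**Lemma 3.** *Suppose that the points of $W\subseteq Z$ have finitely many distinct corridors. Put $\mathcal U=\{{\uparrow}C(w)\mid w\in W\}$ and $\mathcal D=\{{\downarrow}C(w)\mid w\in W\}$. Then*
$$f(x)=\max_{U\in\mathcal U,\ U\supseteq C(x)}\ \ \min_{D\in\mathcal D,\ D\supseteq C(x)}u_{U\cap D}(x)\tag{4}$$
*is a $Y$-utility on $W$ with $f(x)\in C(x)$.*

**Lemma 4.** *Let $Y$ be elastic.*

(a) *The maximal finite convex subsets of $Y$, called* blocks, *partition $Y$. Every finite convex set lies in a block.*

(b) *For each infinite convex $K\subseteq Y$, there is a largest convex set $B(K)\supseteq K$ that embeds in $K$. If two such sets $K,K'$ intersect and embed in each other, then $B(K)=B(K')$.*

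Let $Y$ be elastic and $K\subseteq Y$ infinite and convex. Denote the quotient map $Y\to Y/{\sim_K}$ by $\pi_K$. Fix an assignment $I$ from Lemma 2 once for each quotient that occurs, and put
$$T(K)=\pi_K^{-1}\big(I(\pi_K(K))\big).$$
Every class in $T(K)$ lies strictly between two classes that meet $K$, so $T(K)\subseteq K$. The convex set $T(K)$ meets two classes, so it contains a copy of $K$, and hence of $B(K)$. For every resulting pair $(B,T)$, fix one embedding $e_{B,T}:B\to T$. When $C(x)$ is infinite, define
$$f(x)=e_{B,T}\big(u_B(x)\big),\qquad B=B(C(x)),\quad T=T(C(x)).\tag{5}$$

The main result is the following.

**Theorem 1.** *Let $X$ be any preordered set, $P\subseteq X$, $Y$ a chain and $f_P:P\to Y$. Suppose that $Y$ is elastic or that $f_P$ takes finitely many values. Then $f_P$ is extendable if and only if it is interval-safe.*

*If $f_P$ is interval-safe and $Y$ is elastic, an extension is given by* (5) *at points with infinite corridors and by* (4) *on each set $W=Z_B$, where $B$ is a block. If $f_P$ is interval-safe and takes finitely many values, an extension is given by* (4) *with $W=Z$.*

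For lexicographic scales only some intervals need checking. For $i<\alpha$ and $s\in\mathbb R^i$, let $B_s$ consist of the sequences in $\mathbb R^\alpha_{\rm lex}$ that begin with $s$.

**Corollary 1.** *A function $f_P:P\to\mathbb R^\alpha_{\rm lex}$ is extendable if and only if it is gap-safe and $Z_{B_s}$ has a $B_s$-utility for all $i<\alpha$ and $s\in\mathbb R^i$.*

For $\alpha=1$, this is the criterion of [4], with a utility required only on $X\setminus P$. For $\alpha=2$, one new requirement appears: for each $r$, the alternatives whose first coordinate is forced to equal $r$ must have a real utility.

Some assumption on the scale is needed in Theorem 1.

**Example 2.** Let $Y=\mathbb Z$ and $Z=\{0,1,2,\dots\}$. Proposition 1(b) provides $f_P$ with corridors $C(k)=\{y\mid y\le k/2\}$. If $J\ne\mathbb Z$ and $Z_J\ne\emptyset$, then $Z_J$ is finite and $J$ is infinite. Hence $f_P$ is interval-safe. An extension would satisfy $f(0)+k\le f(k)\le k/2$ for all $k$, which is impossible.

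For scales with an addition, our assumption is exact.

**Theorem 2.** *Let $Y$ be a linearly ordered abelian group. All interval-safe $Y$-valued functions, on subsets of all preordered sets, are extendable if and only if $Y$ is elastic.*

Elasticity can, however, be exchanged for a stronger representability assumption.

**Proposition 4.** *Let $Y$ be a dense chain. If $Z$ has an $I$-utility for every nonempty open interval $I\subseteq Y$, then every gap-safe $f_P$ is extendable.*

This applies, for example, when $X$ has a real utility and $Y$ is any linearly ordered real vector space.

## 7 Scales for which finite tests suffice

**Definition 7.** A scale $Y$ has the *$n$-point extension property* if, for every preordered set $X$ with a $Y$-utility, every $n$-safe $Y$-valued function on a subset of $X$ is extendable.

The criterion of [4] says that $\mathbb R$ has the 2-point extension property.

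**Theorem 3.** *For $n\ge1$, a chain $Y$ has the $n$-point extension property if and only if $|Y|\le n+1$ or $Y$ embeds in each of its convex subsets with at least $n$ points.*

*In particular, $Y$ has the 2-point extension property if and only if $|Y|\le3$ or $Y$ is self-similar.*

Thus gap-safety suffices for $\mathbb Q$, for the hyperreals and for every other ordered field, which answers the question in [3]. It also suffices for $\mathbb R^\omega_{\rm lex}$, since every nondegenerate interval there contains a set $B_s\cong\mathbb R^\omega_{\rm lex}$. No $n$ suffices for $\mathbb Z$ or for $\mathbb R^k_{\rm lex}$ with $2\le k<\omega$.

We turn to vector utilities. Let $E\subset\mathbb R^d$ be a closed convex cone with nonempty interior and $E\cap(-E)=\{0\}$. Order $\mathbb R^d$ by $y\le y'\Leftrightarrow y'-y\in E$. The cone is *simplicial* if it is generated by a basis, so that the order is the Pareto order in suitable coordinates.

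**Theorem 4.** *For every $n\ge2$, the space $\mathbb R^d$ ordered by $E$ has the $n$-point extension property if and only if $E$ is simplicial.*

## 8 Extension of functions defined on Pareto sets

A set $P$ is a *Pareto set* if it contains no pair $p\prec p'$. On such sets the obstruction of Example 1 disappears, and the Pareto criterion of [4] carries over.

**Corollary 2.** *Let $Y$ be a nonzero elastic linearly ordered abelian group, such as $\mathbb R^\alpha_{\rm lex}$ or an ordered field. Let $X$ have a $Y$-utility and let $P$ be a Pareto set. Then $f_P$ is extendable if and only if it takes equal values at equivalent points and, for every $x\in X$, is bounded above on $\{p\in P\mid p\preccurlyeq x\}$ and below on $\{p\in P\mid p\succcurlyeq x\}$.*

## 9 Connections to related work

The closest results are those of Chebotarev [3, 4]. His construction uses real suprema, infima and convex combinations, none of which need exist in an elastic chain. The positive half of Theorem 4 is a coordinatewise variant of that construction.

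Continuous monotone extensions go back to Nachbin [14]. Strictly increasing versions were obtained by Hüsseinov [12] and by Evren and Hüsseinov [9], and Lipschitz extensions by Ok [15]. These results concern real-valued functions and preserve regularity that we do not address.

For weakly increasing maps, the scales that permit all extensions are the complete lattices; see Dovgoshey [8], who also treats domains $P$ of restricted cardinality. Theorem 3 shows that the strict problem is governed by self-embeddings instead. Daykin and Daykin [6] gave extension criteria for order-preserving maps from finite posets to the integers. Our treatment of finite scales by heights belongs to this known finite theory.

Several tools are borrowed. Taking first elements in a well-ordering is a known way to obtain weakly increasing selections in chains; see Kukushkin [13] for such selection theorems. Lemma 2 iterates this device to select intervals that are equal or disjoint, which leaves room for strict increase. The quotients in Lemmas 1 and 4 are condensations in the usual sense [16]. Formula (4) has the shape of the max–min formula of isotonic regression [2].

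## 10 Conclusion

Interval-safety characterizes extendability on all elastic scales, and the simpler gap-safety test is valid on precisely the chains and cones listed in Section 7. We leave three problems open: (1) to describe all chains, beyond ordered groups, on which interval-safety is sufficient; (2) to classify arbitrary posets with the 2-point extension property; (3) to find continuous versions of Theorem 1.

## 11 Proofs

*Proof of Proposition 1.* (a) Let $U(x)$ consist of all $y$ such that $y\ge f_P(p)$ for $p\preccurlyeq x$ and $y>f_P(p)$ for $p\prec x$. Define $D(x)$ dually. These are a final and an initial segment of $Y$, and $C(x)=U(x)\cap D(x)$. If $x\preccurlyeq x'$, then $U(x')\subseteq U(x)$ and $D(x)\subseteq D(x')$. All assertions follow.

(b) For each $x\in Z$ and $y\notin K_x$, add a point $p_{x,y}$ with $f_P(p_{x,y})=y$. Place it below $x$ if $y<K_x$ and above $x$ if $y>K_x$, and take the transitive closure. Each new point is minimal or maximal, so we get a partial order that is unchanged on $Z$.

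If $p_{x,y}\prec x'\in Z$, then $x\preccurlyeq x'$ and $y<K_x$, so $y<K_{x'}$ by (2). Together with the dual statement, this gives $K_{x'}\subseteq C(x')$. The points $p_{x',y}$ exclude all other values. Every strict relation between new points passes through $Z$, so $f_P$ is strictly increasing.

Finally, if a utility $u$ on $Z$ avoids the endpoints, extend it by giving $p_{x,y}$ any value below or above $u(x)$, as appropriate. ∎

*Proof of Lemma 1.* (a) Suppose there are $m$ convex sets. By iteration, their union contains $2m+1$ consecutive copies of $K$. Pick a point from each odd-numbered copy. Two of these $m+1$ points lie in the same convex set, and a copy of $K$ lies between them.

(b) Reflexivity, symmetry and convexity are immediate. Transitivity and the assertion about convex subsets follow from (a). If two classes were adjacent, their union would be convex and would contain a copy of $K$. By (a), so would one of the classes, which is impossible. ∎

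*Proof of Lemma 2.* Fix an auxiliary well-ordering of $Q$, and let $\operatorname{first}A$ be the earliest element of a nonempty set $A$. By density, $K^\circ$ is nonempty and has no endpoints. Define
$$s=\operatorname{first}K^\circ,\qquad t=\operatorname{first}\{q\in K^\circ\mid q>s\},\qquad r=\operatorname{first}\,(s,t),\qquad I(K)=(r,t).$$
Thus $s<r<t$. Let $K\sqsubseteq K'$, and define $s',t',r'$ from $K'$.

First, $K^\circ\sqsubseteq K'^\circ$. Indeed, let $q\in K^\circ$, $q'\in K'^\circ$ and $q'\le q$. Choose $v\in K$ above $q$ and $v'\in K'$ below $q'$. By (1), $v,v'\in K\cap K'$, so $q,q'\in K^\circ\cap K'^\circ$.

We repeatedly use the fact that the first elements of two sets coincide if each belongs to the other set. In particular, $s'<s$ is impossible by (1).

*Case $s<s'$.* If $s'<t$, then (1) puts both $s'$ and $t$ in $K^\circ\cap K'^\circ$. Both exceed $s$, so $s'=t$, a contradiction. Hence $t\le s'$ and $I(K)<I(K')$.

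*Case $s=s'$.* The inequality $t'<t$ is impossible by (1), as above. If $t=t'$, then $I(K)=I(K')$. Let $t<t'$. If $r'<t$, then $r'\in\{q\in K^\circ\mid q>s\}$ and $t\in(s,t')$, so $r'=t$, a contradiction. Hence $t\le r'$ and $I(K)<I(K')$. ∎

*Proof of Proposition 2.* (a) The condition for $|J|\le1$ says that no corridor is empty and that no pair $x\prec x'$ in $Z$ has the same one-point corridor. This is clearly necessary.

Conversely, assume it. Single points, equivalent pairs and incomparable pairs can then be added. If a pair $x\prec x'$ cannot be added, then $y'\le y$ for all $y\in C(x)$ and $y'\in C(x')$. By (1) the corridors coincide, and they consist of one point. This is excluded.

(b) If $f_P$ is gap-safe, a strictly increasing extension $g$ to $P\cup\{x,x'\}$ satisfies $a\le g\le b$. This gives the inequalities of [4].

Conversely, assume the conditions of [4]. For $p\prec p'$ in $P$ we have $f_P(p)\le a(p)<b(p')\le f_P(p')$, so $f_P$ is strictly increasing. Also $a\le b$. Let $x\in Z$. If $a(x)<b(x)$, then $C(x)$ contains the interval $(a(x),b(x))$. If $a(x)=b(x)=y$, then $y$ is real and $C(x)=\{y\}$. Indeed, $p\prec x$ gives $f_P(p)\le a(p)<b(x)=y$; the case $p\succ x$ is dual; and $p\approx x$ gives $f_P(p)=y$.

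Thus no corridor is empty. A common one-point corridor for $x\prec x'$ would give $a(x)=b(x')$. Now apply (a). ∎

*Proof of Proposition 3.* Let $J$ be a convex subset of $\prod_{i<\alpha}Y_i$ with at least two points. Let $i$ be the least index at which two points $v<w$ of $J$ differ. All points of $J$ share their first $i$ coordinates $s$, so $J$ lies in the set $B_s$ of sequences beginning with $s$. Moreover, $J$ contains every $y\in B_s$ with $v_i<y_i<w_i$.

The interval $(v_i,w_i)$ is infinite, so it contains two disjoint nondegenerate closed intervals. Each contains a copy of $Y_i$. Applying the two embeddings to the $i$th coordinate gives $B_s\oplus B_s\hookrightarrow J$. Hence $J$ is duplicable. ∎

*Proof of Lemma 3.* Taking $U={\uparrow}C(x)$ shows that $f(x)\in{\uparrow}C(x)$. Taking $D={\downarrow}C(x)$ in each minimum shows that $f(x)\in{\downarrow}C(x)$. By convexity, $f(x)\in C(x)$. Equivalent points receive equal values.

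Let $x\prec x'$. Choose $U$ attaining the maximum for $x$. By (2), $U\supseteq C(x')$. Choose $D$ attaining the minimum for $x'$ and this $U$. By (2), $D\supseteq C(x)$. Hence $x,x'\in Z_{U\cap D}$ and
$$f(x)\le u_{U\cap D}(x)<u_{U\cap D}(x')\le f(x').\qquad∎$$

*Proof of Lemma 4.* (a) Identify two points if the interval between them is finite. An infinite class would be duplicable. By Lemma 1(a) it would embed in one of its closed intervals, which are finite. So the classes are finite, and they are the blocks.

(b) Let $B$ be the union of all convex sets that contain $K$ and embed in $K$. It is infinite and convex, hence duplicable, so it embeds in some $[y,y']\subseteq B$. This interval is covered by two of the sets in the union. By Lemma 1(a), $B$ embeds in one of them, and hence in $K$.

For the last assertion, $B(K)\cup B(K')$ is convex and duplicable. By Lemma 1(a) it embeds in $B(K)$ or $B(K')$, and therefore in both $K$ and $K'$. By maximality it equals both $B(K)$ and $B(K')$. ∎

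*Proof of Theorem 1.* An extension restricts to a $J$-utility on $Z_J$, so interval-safety is necessary. Conversely, let $f_P$ be interval-safe. If it takes finitely many values, there are finitely many corridors, and Lemma 3 applies.

Let $Y$ be elastic. By Lemma 4(a), the stated rule defines $f$ on all of $Z$. It satisfies $f(x)\in C(x)$ and gives equal values to equivalent points. Suppose that $x\prec x'$ in $Z$ but $f(x')\le f(x)$. Put $K=C(x)$ and $K'=C(x')$. By (1),
$$f(x),f(x')\in K\cap K'.$$
There are three cases.

*Both corridors are finite.* They intersect, so they lie in one block. This contradicts Lemma 3.

*One corridor is infinite and does not embed in the other.* By symmetry, let $K$ be that corridor. Since $f(x)\in T(K)$, the class $\pi_K(f(x))$ is not the greatest element of $\pi_K(K)$. Choose $y\in K$ in a higher class. Then $y>f(x)\ge f(x')$, so $y\in K'$ by (1). Thus $K'$ contains the inequivalent points $f(x)$ and $y$. By Lemma 1(b) it contains a copy of $K$, a contradiction.

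*Both corridors are infinite and embed in each other.* Then $\sim_K$ and $\sim_{K'}$ coincide; write $\pi$ for their quotient map. By Lemma 4(b), $B(K)=B(K')=B$.

We have $\pi(K)\sqsubseteq\pi(K')$. Indeed, (1) is trivial for equal classes, and for distinct classes it follows by taking representatives in $K$ and $K'$. By Lemma 2, either $T(K)<T(K')$ or $T(K)=T(K')$. In the first case $f(x)<f(x')$. In the second, (5) applies the same embedding to $u_B(x)<u_B(x')$, so again $f(x)<f(x')$.

All cases are contradictory, so $f$ is strictly increasing. ∎

*Proof of Corollary 1.* Necessity is clear. For sufficiency, Proposition 2(a) handles $|J|\le1$. By the proof of Proposition 3, every other convex $J$ lies in some $B_s$ that embeds in $J$. Since $Z_J\subseteq Z_{B_s}$, the set $Z_J$ has a $J$-utility. Apply Theorem 1. ∎

*Proof of Theorem 2.* Sufficiency is part of Theorem 1. Assume that all interval-safe $Y$-valued functions are extendable.

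Let $H$ be a nonzero convex subgroup, and put $H_+=\{h\in H\mid h\ge0\}$. The cofinality $\kappa$ of $H$ is an infinite regular cardinal. Choose a strictly increasing cofinal sequence $(\beta_\xi)_{\xi<\kappa}$ of positive elements of $H$. For $t\in H_+$, let $\lambda(t)$ be the least $\xi$ with $t<\beta_\xi$.

Call a poset *small* if it has a $[0,c]$-utility for some positive $c\in H$. We show that $H_+$ is small. For this we use the poset $S=H_+\times H_+$ with
$$(v,w)\prec(v',w')\quad\Longleftrightarrow\quad v<v'\ \text{ and }\ w>w'.$$

*Case 1: $S$ is not small.* Let $Z$ be the disjoint union of copies $S_\xi$ of $S$, for $\xi<\kappa$, and copies $L_\sigma$ of $H_+$, for $\sigma\in\prod_{\xi<\kappa}S_\xi$. For $t\in L_\sigma$ and $s\in S_\xi$, declare
$$t\prec s\quad\Longleftrightarrow\quad t<\beta_\xi\ \text{ and }\ \sigma(\xi)\preccurlyeq s.$$
This gives a partial order. Put $\lambda(s)=\xi$ on $S_\xi$, so that $\lambda$ is weakly increasing on $Z$. Proposition 1(b) provides $f_P$ with corridors
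$$C(z)=\{h\in H\mid h<\beta_{\lambda(z)}\}.$$

We check interval-safety. A nonempty $Z_J$ has the form $\{z\mid\lambda(z)<\mu\}$ with $0<\mu\le\kappa$.

- If $\mu=\kappa$, then $H\subseteq J$. Send $t\in L_\sigma$ to $t$, and $(v,w)\in S_\xi$ to $\beta_\xi+v$.
- If $\mu<\kappa$, then $-H_+\subseteq J$. For each $\sigma$, choose $c_\sigma\in H_+$ bounding the second coordinates of all $\sigma(\xi)$ with $\xi<\mu$. This is possible since $\mu<\kappa$. Send $t\in L_\sigma\cap Z_J$ to $t-\beta_\mu-c_\sigma$, and $(v,w)\in S_\xi$ to $-w$.

Both maps are $J$-utilities. In the second case, if $t\in L_\sigma$ and $t\prec(v,w)\in Z_J$, then $t-\beta_\mu-c_\sigma<-c_\sigma\le-w$.

Hence an extension $f$ exists. Since $S$ is not small, $f(S_\xi)\not\subseteq[0,\beta_\xi]$. So we may choose $\sigma(\xi)\in S_\xi$ with $f(\sigma(\xi))<0$ for each $\xi$. Every point of $L_\sigma$ lies below some $\sigma(\xi)$. Thus $f$ maps $L_\sigma$ into $[h_0,0]$, where $h_0\in H$ is its value at the least point of $L_\sigma$. So $H_+$ is small.

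*Case 2: there is a utility $F:S\to K=[0,c]$.* For $h\in H_+$, the map $t\mapsto F(t,h-t)$ embeds $[0,h]$ in $K$. Taking $h=3c$ shows that $K$ is duplicable. Let $\pi:K\to Q=K/{\sim_K}$ be the quotient map.

Passing to a subsequence, assume $\beta_{\xi+1}>\beta_\xi+c$, and put $\Phi(\zeta,\eta)=\pi F(\beta_\zeta,\beta_\eta)$. Then
$$\zeta<\zeta',\quad\eta>\eta'\quad\Longrightarrow\quad\Phi(\zeta,\eta)<\Phi(\zeta',\eta').\tag{6}$$
Indeed, the points $(\beta_\zeta+t,\beta_\eta-t)$, $t\in K$, form a copy of $K$ between $(\beta_\zeta,\beta_\eta)$ and $(\beta_{\zeta'},\beta_{\eta'})$.

Consider the initial segments
$$D(\zeta,\eta)={\downarrow}\{\Phi(\zeta',\eta')\mid\zeta'\le\zeta,\ \eta'\ge\eta\}$$
of $Q$. They grow with $\zeta$ and shrink with $\eta$. By (6),
$$\Phi(\zeta+1,\eta)\in D(\zeta+1,\eta)\setminus D(\zeta,\eta+1).\tag{7}$$
If $D(\zeta,\cdot)$ is not eventually constant for some $\zeta$, regularity of $\kappa$ gives a strictly decreasing subsequence of length $\kappa$. Otherwise, by (7), the eventual values increase strictly with $\zeta$.

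In either case, choosing points in successive differences yields a strictly monotone sequence $(y_\xi)_{\xi<\kappa}$ of pairwise inequivalent points of $K$. The reflection $y\mapsto c-y$ preserves lengths of intervals and hence $\sim_K$, so we may assume that the sequence increases.

By Lemma 1, each $[y_\xi,y_{\xi+1})$ contains a copy of $K$. It therefore contains a copy of the bounded set $\{t\in H_+\mid\lambda(t)=\xi\}$. Together these embeddings show that $H_+$ is small.

*Conclusion.* In both cases $H_+$ is small. By reflection and translation, $H$ embeds in a bounded interval of $H$. Two disjoint translates of that interval show that $H$ is duplicable.

Now let $J\subseteq Y$ be infinite and convex. Take
$$H=\{h\in Y\mid |h|\le k(y'-y)\text{ for some }k\in\mathbb N\text{ and }y<y'\text{ in }J\}.$$
This is a nonzero convex subgroup, and a translate of $J$ lies in $H$. We have shown that $H$ embeds in some $[0,k(y'-y)]$, which is a finite union of translates of $[y,y']\subseteq J$. Lemma 1(a) gives $H\hookrightarrow J$. Hence
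$$J\oplus J\hookrightarrow H\oplus H\hookrightarrow H\hookrightarrow J.\qquad∎$$

*Proof of Proposition 4.* Fix an assignment $I$ from Lemma 2 and a utility $v_I:Z\to I$ for each nonempty open interval $I$. If $C(x)$ is a singleton, let $f(x)$ be its element. Otherwise put $f(x)=v_{I(C(x))}(x)$. Equivalent points receive equal values.

Suppose $x\prec x'$ and $f(x')\le f(x)$. By (1), both values belong to both corridors. Gap-safety excludes two singletons, and Lemma 2 excludes two nonsingletons. If only $C(x')$ is a singleton, then $f(x)\in C(x)^\circ$, and (1) puts a point larger than $f(x)$ in $C(x')$. This is impossible. The remaining case is dual. ∎

*Proof of Theorem 3.* Assume the stated condition. Then $Y$ is elastic. Indeed, an infinite convex set contains two disjoint intervals with at least $n$ points each, and hence two consecutive copies of $Y$.

Let $X$ have a $Y$-utility $u$ and let $f_P$ be $n$-safe. By Theorem 1, it suffices to find a $J$-utility on each $Z_J$. If $Y\hookrightarrow J$, use $u$. Otherwise either $|J|<n$, or $|J|=n$ and $|Y|=n+1$. We claim that $Z_J$ contains no strictly increasing sequence of $|J|+1$ points.

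For $|J|<n$, this follows from $n$-safety. In the other case $J$ omits an endpoint of $Y$, say the greatest one. Suppose $x_0\prec\dots\prec x_n$ in $Z_J$. Since $C(x_n)$ is nonempty and omits the greatest element, some $p\in P$ satisfies $p\succcurlyeq x_n$. If $p\succ x_n$, then $u$ takes $n+2$ values. If $p\approx x_n$, then $f_P(p)\in J$, and an extension to $x_0,\dots,x_{n-1}$ gives $n$ smaller elements of $J$. Both are impossible, proving the claim.

Now send $x\in Z_J$ to the $k$th element of $J$, where $k$ is the largest number of terms in a strictly increasing sequence in $Z_J$ ending at $x$. This is a $J$-utility.

Conversely, suppose $Y$ is finite and $|Y|\ge n+2$. Take $X=\{x_0\prec\dots\prec x_n\prec p\}$ and $P=\{p\}$, and let $f_P(p)$ be the $(n+1)$st element of $Y$. Then $X$ has a $Y$-utility and $f_P$ is $n$-safe, but it is not extendable.

Finally, let $Y$ be infinite with the $n$-point extension property, and let $J$ be convex with $|J|\ge n$. Apply Proposition 1(b) to $Z=Y^\circ$ with all corridors equal to $J$. The resulting $X$ has a $Y$-utility and $f_P$ is $n$-safe. An extension gives $Y^\circ\hookrightarrow J$.

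In particular, $J$ contains points $y_0<\dots<y_{n+1}$. The same argument embeds $Y^\circ$ in $[y_1,y_n]$. Sending the endpoints of $Y$, if any, to $y_0$ and $y_{n+1}$ embeds $Y$ in $J$. ∎

*Proof of Theorem 4.* Let $E$ be simplicial, and use coordinates in which it is the nonnegative orthant. Summing the coordinates of a $Y$-utility and rescaling gives a utility $u:X\to(0,1)$. Let $f_P$ be gap-safe, and define $a,b$ by (3) coordinatewise. Extensions to single points show that $a_i\le b_i$, $a_i<+\infty$ and $b_i>-\infty$.

Put $A_i=\arctan a_i$ and $B_i=\arctan b_i$, with $\arctan(\pm\infty)=\pm\pi/2$, and define
$$f_i=\tan\big((1-u)A_i+uB_i\big).$$
These functions are finite, agree with $f_P$ on $P$, and take equal values at equivalent points. For $x\prec x'$, using primes for values at $x'$, the increment of the argument of the tangent is
$$(1-u')(A_i'-A_i)+u(B_i'-B_i)+(u'-u)(B_i'-A_i).$$
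Every term is nonnegative. Gap-safety gives $a(x)\le y<y'\le b(x')$ for some vectors $y,y'$, so the last term is positive for some $i$. Thus $f$ is strictly increasing.

Now suppose $E$ is not simplicial. We use Yudin's theorem [1]: a finite-dimensional real space ordered by a closed, pointed, generating convex cone is a lattice if and only if the cone is generated by a basis. Hence some $c_1,c_2$ have no supremum.

They have upper bounds because $E$ has interior points. Since $E$ is closed and pointed, order intervals are compact and some linear functional is positive on $E\setminus\{0\}$. Minimizing this functional shows that every upper bound of $c_1,c_2$ dominates a minimal one. There are thus two distinct minimal upper bounds $y_0,y_1$.

Put $c_i'=y_0+y_1-c_i$. The reflection $y\mapsto y_0+y_1-y$ shows that $y_0,y_1$ are maximal lower bounds of $c_1',c_2'$.

Let $Z$ be the zigzag
$$x_0\prec x_1\succ x_2\prec\dots\prec x_{2n-1}\succ x_{2n}.$$
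Add points $p_1,p_2$ below all of $Z$, points $q_1,q_2$ above all of $Z$, and points $r_0\succ x_0$ and $r_1\succ x_{2n}$. Take the transitive closure, and let $P$ consist of the six new points. The resulting finite poset $X$ has a $Y$-utility. Fix $e\in E\setminus\{0\}$. For $0<\varepsilon\le1$, define
$$f_P(p_i)=c_i-\varepsilon e,\qquad f_P(q_i)=c_i'+2\varepsilon e,\qquad f_P(r_j)=y_j+\varepsilon e.$$

This function is $n$-safe. Indeed, any $n$ points of $Z$ omit some $x_k$. To the left of $x_k$, assign $y_0$ at even indices and $y_0+\varepsilon e$ at odd indices. To the right, do the same with $y_1$.

Suppose that $f_P$ is extendable for every $\varepsilon$. The values on $Z$ lie in a fixed compact order interval. Passing to a limit as $\varepsilon\to0$, we obtain vectors $v_0,\dots,v_{2n}$ with
$$c_1,c_2\le v_k\le c_1',c_2',\qquad v_0\le y_0,\qquad v_{2n}\le y_1,\qquad v_0\le v_1\ge v_2\le\dots\ge v_{2n}.$$
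Minimality of $y_0$ gives $v_0=y_0$, and its maximality gives $v_1=y_0$. Continuing alternately, we get $v_{2n}=y_0$. So $y_0\le y_1$, contradicting minimality of $y_1$. Hence $f_P$ is not extendable for some $\varepsilon$. ∎

*Proof of Corollary 2.* Necessity is clear. Under the stated conditions, $f_P$ is strictly increasing. By Lemma 1(a), $Y$ embeds in a bounded interval, and so, by translation, in every half-line. Thus $Z_J$ has a $J$-utility whenever $J$ contains a half-line.

Let $x\in Z$. If $x\approx p\in P$, then $C(x)=\{f_P(p)\}$. Otherwise, since $P$ is a Pareto set, $x$ cannot have points of $P$ both below and above it. Boundedness then shows that $C(x)$ contains a half-line.

Consequently, if $J$ contains no half-line, every $x\in Z_J$ is equivalent to some $p\in P$, and $x\mapsto f_P(p)$ is a $J$-utility. Theorem 1 applies. ∎

## Appendix A. Chains

- A *chain* is a linearly ordered set. It is *dense* if there is a third point between any two distinct points.
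- A subset is *convex* if it contains every point between any two of its points.
- The *endpoints* of a chain $K$ are its least and greatest elements, if they exist. Removing them gives $K^\circ$.
- ${\uparrow}K$ and ${\downarrow}K$ consist of the points that are, respectively, $\ge$ and $\le$ some point of $K$. A *half-line* is a set ${\uparrow}\{y\}$ or ${\downarrow}\{y\}$.
- $K<K'$ means that every point of $K$ is less than every point of $K'$.
- $K\hookrightarrow K'$, read "$K$ embeds in $K'$" or "$K'$ contains a copy of $K$", means that there is a strictly increasing map $K\to K'$.
- $K\oplus K'$ is a copy of $K$ followed by a copy of $K'$.
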